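# Generic linear maps sharpen conic phase transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TQC Lemma states that a randomly rotated convex cone keeps its intrinsic volumes, on average, under any injective linear map. We determine what happens for a single rotation. The phase transition of the image is narrower than that of the original cone, and its location is displaced by an asymptotically Gaussian amount. Both effects are given by one variational formula, in which the map enters through a single number. The formula holds uniformly over closed convex cones and linear maps, including projections, with no assumption on the condition number. The proof combines conic integral geometry with a Gaussian coupling for Haar matrices.

## I. Introduction

Consider recovering a vector $x_0\in\mathbb R^n$ by solving
$$\text{minimize } f(x)\quad\text{subject to}\quad \Omega x=\Omega x_0, \tag{I.1}$$
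where $f$ is convex and $\Omega$ has $m$ independent standard Gaussian rows. Recovery succeeds exactly when $\ker\Omega$ meets the descent cone of $f$ at $x_0$ only in the origin. As $m$ grows, the probability of this event passes from nearly $0$ to nearly $1$ within a short window.

Composing $f$ with an invertible matrix, or correlating the entries in each row of $\Omega$, replaces the descent cone by a linear image. Amelunxen, Lotz and Walvin [1] used condition numbers to bound how far this can move the window. They also proved an identity showing that a map in random position has no effect at all *on average*. In this article we ask what the map does when its position is drawn once and then kept fixed.

### A. Location and width of a phase transition

Let $C\subseteq\mathbb R^n$ be a closed convex cone, with polar $C^\circ$ and metric projection $\Pi_C$, and let $g$ be a standard Gaussian vector. For polyhedral $C$, the intrinsic volume $v_k(C)$ is the probability that $\Pi_C(g)$ lies in the relative interior of a $k$-dimensional face. The definition extends to all $C$ by approximation. Let $V_C$ be a random variable with $\mathbb P\{V_C=k\}=v_k(C)$, and put
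$$\delta(C)=\mathbb E V_C=\mathbb E\|\Pi_C(g)\|^2,\qquad \tau^2(C)=\operatorname{Var}V_C .$$
The Crofton formula and interlacing [2, Section 5] give
$$\mathbb P\{V_C\le m-1\}\le \mathbb P\{\ker\Omega\cap C=\{0\}\}\le \mathbb P\{V_C\le m\}. \tag{I.2}$$
Thus the statistical dimension $\delta(C)$ is the location of the transition and $\tau(C)$ is its width. Goldstein, Nourdin and Peccati [4] showed that the shape is asymptotically Gaussian if $\delta\to\infty$ and $\liminf\tau^2/\delta>0$. Kabluchko [5] recently showed that $\tau\to\infty$ suffices.

Now fix $T\in\mathbb R^{p\times n}$ and let $Q\in O(n)$ be Haar distributed. The *TQC Lemma*, observed by McCoy and Tropp and proved in [1, Section IV-E], reads
$$\mathbb E_Q\,v_k(TQC)=\mathbb P\{\min(V_C,\operatorname{rank}T)=k\}. \tag{I.3}$$
For injective $T$ it implies $\mathbb E\,\delta(TQC)=\delta(C)$ and
$$\tau^2(C)=\mathbb E\,\tau^2(TQC)+\operatorname{Var}\delta(TQC). \tag{I.4}$$
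Our question is how $\tau^2(C)$ is divided between these two terms. One might expect the second to be negligible in high dimension. It turns out to be comparable to the first, even for well-conditioned $T$.

Later work on random images of cones includes expected Grassmann angles of Gaussian images [6] and limits of the expected statistical dimension of random polyhedral cones [8]. Han and Ren [7] located the transition of a Gaussian image to within $O(\sqrt n)$, which is the scale of the effects studied here. To our knowledge, the two terms of (I.4) have not previously been separated, even for Gaussian images of the orthant.

### B. Main results - the width

The answer involves one function attached to $C$ and one number attached to $T$. Call $(g,g')$ a *$q$-correlated pair* if $g,g'$ are jointly Gaussian, each standard, and $\mathbb E[g'g^T]=qI$. The *overlap profile* of $C$ is
$$\varphi_C(q)=-\mathbb E\langle \Pi_C(g),\Pi_{C^\circ}(g')\rangle,\qquad q\in[0,1].$$
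It is convex, decreases to $\varphi_C(1)=0$, and satisfies $\tau^2(C)=4\int_0^1\varphi_C$ (see Section II).

Write $\delta=\delta(C)$ and assume $0<\delta<\operatorname{rank}T$. Let $s_1^2,\dots,s_n^2$ be the eigenvalues of $T^TT$. There is a unique $t>0$ for which the numbers $b_i=ts_i^2/(1+ts_i^2)$ sum to $\delta$. Define
$$W=\sum_{i=1}^n b_i(1-b_i),\qquad W_0=\frac{\delta(n-\delta)}{n},\qquad \gamma=\frac12\Big(\frac1W-\frac1{W_0}\Big). \tag{I.5}$$
By concavity $0<W\le W_0$. Hence $\gamma\ge0$, with equality exactly when all $s_i$ coincide. Finally, set
$$\tau_\gamma^2(C)=\min_{0\le u\le1}\Big\{4\int_u^1\varphi_C(v)\,dv+\frac{u^2}{\gamma}\Big\},\qquad \tau_0^2(C)=\tau^2(C). \tag{I.6}$$
Throughout, $c$ denotes an absolute constant whose value may change between occurrences.

**Theorem A.** *Let $n\ge2$, let $C\subseteq\mathbb R^n$ be a closed convex cone, and let $T\in\mathbb R^{p\times n}$ satisfy $0<\delta(C)<\operatorname{rank}T$. Then*
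$$\mathbb E_Q\big|\tau^2(TQC)-\tau_\gamma^2(C)\big|\le c\,n^{9/10}\log n. \tag{I.7}$$
*More precisely, for $q\in[0,1]$ let $u(q)\in[0,1]$ be the unique solution of $u=q+2\gamma\varphi_C(u)$. Then*
$$\mathbb E_Q\big|\varphi_{TQC}(q)-\varphi_C(u(q))\big|\le c\,n^{9/10}\log n. \tag{I.8}$$

The narrowing can be bounded without knowing the profile.

**Corollary I.1.** *If $\tau(C)>0$, then*
$$\frac1{\tau_\gamma^2(C)}\ \ge\ \frac1{\tau^2(C)}+\gamma ,$$
*with equality if $\varphi_C$ is affine.*

**Example I.2.** Let $T=P_m$ be the projection on $m>\delta$ coordinates, the preconditioner used in [1]. Then $W=\delta(m-\delta)/m$ and
$$\gamma=\frac12\Big(\frac1{m-\delta}-\frac1{n-\delta}\Big).$$
The orthant $C=\mathbb R^n_{\ge0}$ has $\delta=n/2$, $\tau^2=n/4$ and
$$\varphi_C(q)=\frac n{2\pi}\big(\sqrt{1-q^2}-q\arccos q\big).$$
Take $m=3n/4$, so that $\gamma=1/n$. The minimizer in (I.6) is $u=\cos\vartheta$, where $\vartheta\approx1.3518$ solves $\tan\vartheta=\vartheta+\pi$. This gives
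$$\tau_\gamma^2(C)=\Big(\frac{\vartheta\sin^2\vartheta}{2\pi}-\frac{\cos^2\vartheta}2\Big)n\approx0.1814\,n .$$

**Example I.3.** Let $K\subset\mathbb R^d$ be the circular cone with axis $e_1$ and fixed half-angle $\alpha$. The explicit formula for its projection gives $\Pi_K(g)=g\sin^2\alpha+\sqrt d\,\sin\alpha\cos\alpha\,e_1+O(1)$ in $L^2$. Therefore
$$\varphi_K(q)=d\sin^2\alpha\cos^2\alpha\,(1-q)+O(\sqrt d),$$
and Corollary I.1 is asymptotically sharp.

With $d=n/2$ and $\alpha=\pi/4$, the cone $K\times\mathbb R^{n/4}\times\{0\}\subset\mathbb R^n$ has, to leading order, the same location and width as the orthant. Under the projection of Example I.2, however, it has $\tau_\gamma^2\sim0.2\,n$. Two cones with asymptotically identical phase transitions can therefore be told apart after a random projection.

**Remark I.4.** The function $\phi(\gamma,q)=\varphi_C(u(q))$ solves the Burgers equation $\partial_\gamma\phi=2\phi\,\partial_q\phi$ with initial value $\varphi_C$. If $S$ is the $S$-transform of the empirical distribution of the $s_i^2$, and $\rho=\delta/n$, then $t=\frac\rho{1-\rho}S(-\rho)$ and
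$$2n\gamma=\frac{d}{d\rho}\log S(-\rho).$$
So the "time" $\gamma$ is additive under free multiplication. By Newman's formula [18], it can be read as the limiting spacing, at index $\delta$, of the Lyapunov exponents of products of independent copies of $TQ$ (for square $T$). These interpretations are not used in the proofs.

### C. Main results - the location

The variance lost by the width reappears as a random shift. Let $\Phi$ be the standard normal distribution function.

**Theorem B.** *Let $C=C_n$ and $T=T_n$ be as in Theorem A, with $n\to\infty$. Assume that $T$ is injective or that $(\operatorname{rank}T-\delta(C))/\sqrt n\to\infty$. Suppose $\tau^2(C)/n\to a$ and $\tau_\gamma^2(C)/n\to a'$. Then*
$$\frac{\delta(TQC)-\delta(C)}{\sqrt n}\longrightarrow \mathcal N(0,a-a')\quad\text{in distribution}.$$
*If $a'>0$, and $\Omega$ is an $m\times p$ standard Gaussian matrix independent of $Q$, then*
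$$\sup_{m\ge1}\Big|\mathbb P\{\ker(\Omega TQ)\cap C=\{0\}\mid Q\}-\Phi\Big(\frac{m-\delta(TQC)}{\sqrt{a'n}}\Big)\Big|\longrightarrow0\quad\text{in probability}.$$

By Lemma II.2, $a'>0$ whenever $\tau^2(C)$ and $W$ are of order $n$.

**Example I.5.** A Gaussian matrix $G\in\mathbb R^{p\times n}$ has the same law as $GQ$, so the theorems apply conditionally on its singular values. Suppose $\delta/n\to\rho\in(0,1)$ and $p/n\to y>\rho$. The Marchenko–Pastur law for $G/\sqrt n$ gives $t\to\rho/((1-\rho)(y-\rho))$. Since $n/W=d\log t/d\rho$, we obtain $\gamma\sim 1/(2(p-\delta))$.

For $p=n$ and the orthant, this is again $\gamma\sim1/n$. Hence the cone spanned by $n$ independent Gaussian vectors in $\mathbb R^n$ has an asymptotically normal statistical dimension, with mean $n/2$ and variance approximately $0.0686\,n$.

### D. Scope and limits

*1) A note on the error term.* The error is measured against the ambient dimension, so Theorem A is informative when $\tau^2(C)\gg n^{9/10}\log n$. This covers sparsity proportional to $n$, but not very sparse signals. We do not claim that the exponent is optimal. If $W\ge\epsilon n$, the proof gives $O_\epsilon(n^{3/4}\log n)$.

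*2) A note on the method.* By (I.4), the fluctuations of $\delta(TQC)$ can be read off from a law of large numbers for the overlap of two projections. We prove this law by constructing both projections approximately.

Several ingredients are borrowed. The centering comes from orthogonal and vector approximate message passing [9], [10], which was used to analyze convex estimators in [11]. The use of martingale increments follows Montanari [12]. Revealing a random matrix one direction at a time goes back, in this context, to Bolthausen [19]; see [13] for Haar matrices. We prove the estimates we need directly, since they must hold uniformly over all cones and all spectra.

### E. Organisation of the paper

Section II describes the overlap profile. Section III uses integral geometry to treat small $W$, and Section IV treats large $W$. The main theorems are proved in Section V and applied to convex regularization in Section VI. The Appendix contains the proof of a coupling lemma.

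## II. The overlap profile of a cone

The following facts come from the Hermite expansion of $\Pi_C$. Equivalent forms of (b) appear in [4] and [5].

**Lemma II.1.** *Let $C\subseteq \mathbb R^n$ be a closed convex cone, and put $A=\mathbb E[\Pi_C(g)g^T]$.*

*(a) The function $\varphi_C$ is nonnegative, convex, nonincreasing and $W_0$-Lipschitz, and $\varphi_C(1)=0$.*

*(b) $\tau^2(C)=4\int_0^1\varphi_C\le 2W_0\le n/2$.*

*(c) $0\le A_{ii}\le1$, $\operatorname{tr}A=\delta$, and $\varphi_C(0)\le\sum_iA_{ii}(1-A_{ii})$.*

*Proof.* Moreau's decomposition $g=\Pi_C(g)+\Pi_{C^\circ}(g)$ is orthogonal. It gives $\operatorname{tr}A=\delta$ and
$$\varphi_C(q)=\mathbb E\langle\Pi_C(g),\Pi_C(g')\rangle-q\delta=\sum_{j\ge0}w_jq^j-q\delta, \tag{II.1}$$
where $w_j$ is the squared $L^2$ norm of the Hermite component of $\Pi_C$ of degree $j$. Here $\sum_j w_j=\delta$ and $w_1=\|A\|_F^2\ge\delta^2/n$.

Thus $\varphi_C$ is continuous and convex, vanishes at $1$, and has slope at least $w_1-\delta\ge-W_0$. It is nonnegative by polarity, and therefore nonincreasing. This proves (a).

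The function $\|\Pi_C\|^2$ has gradient $2\Pi_C$, so the Gaussian covariance identity yields
$$\operatorname{Var}\|\Pi_C(g)\|^2=4\int_0^1(\varphi_C(q)+q\delta)\,dq .$$
The left side equals $\tau^2(C)+2\delta$ by [3, Proposition 4.4]. Together with (a), this proves (b).

Since $\Pi_C$ is monotone and $1$-Lipschitz, $A_{ii}=\mathbb E\,\partial_i(\Pi_C)_i\in[0,1]$. Finally, $\varphi_C(0)=w_0\le\delta-w_1\le\sum_i(A_{ii}-A_{ii}^2)$. ∎

By (II.1), the profile is unchanged by isometric embeddings, is additive over products, and vanishes for subspaces. From now on we write $\varphi=\varphi_C$ and
$$\psi(v)=v+\frac{\varphi(v)}{W_0},\qquad\theta=\frac W{W_0}\in(0,1].$$
By Lemma II.1(a), $\psi:[0,1]\to[0,1]$ is nondecreasing and $1$-Lipschitz, with $\psi(1)=1$.

**Lemma II.2.** *The number $u=u(q)$ is well defined, and*
$$\varphi(u)=W(\psi(u)-q)\le W,\qquad u=(1-\theta)\psi(u)+\theta q. \tag{II.2}$$
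*Moreover, $4\int_0^1\varphi(u(q))\,dq=\tau_\gamma^2(C)$. With $\tau=\tau(C)$,*
$$\min\Big\{\frac{\tau^2}2,\frac{W\tau^4}{2n^2}\Big\}\le\tau_\gamma^2(C)\le\frac{\tau^2}{1+\gamma\tau^2}. \tag{II.3}$$

*Proof.* The map $u\mapsto u-2\gamma\varphi(u)$ is continuous and strictly increasing. It is at most $0$ at $u=0$ and equals $1$ at $u=1$, so $u(q)$ exists and is unique. Next,
$$\varphi(u)/W=\varphi(u)/W_0+2\gamma\varphi(u)=\psi(u)-q.$$
Multiplying by $\theta$ gives $\psi(u)-u=\theta(\psi(u)-q)$, and (II.2) follows.

The remaining claims are immediate for $\gamma=0$, so let $\gamma>0$ and $u_0=u(0)$. Substituting $q=u-2\gamma\varphi(u)$ gives
$$4\int_0^1\varphi(u(q))\,dq=4\int_{u_0}^1\varphi+4\gamma\varphi(u_0)^2=4\int_{u_0}^1\varphi+\frac{u_0^2}\gamma .$$
The objective in (I.6) is convex and stationary at $u_0$, so this is its minimum.

By convexity, $\varphi(u+(1-u)v)\le(1-u)\varphi(v)$. Hence $4\int_u^1\varphi\le(1-u)^2\tau^2$, with equality for affine $\varphi$. Minimizing $(1-u)^2\tau^2+u^2/\gamma$ gives the upper bound in (II.3), and with it Corollary I.1.

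For the lower bound, use $4\int_u^1\varphi\ge\tau^2-un$ when $u\le\tau^2/(2n)$, and $1/\gamma\ge2W$ otherwise. ∎

## III. Conic integral geometry

In Sections III and IV, $T=\operatorname{diag}(s_1,\dots,s_n)$ has positive entries and is scaled so that $t=1$. Thus $s_i^2=b_i/(1-b_i)$. The general case is reduced to this one in Section V.

### A. A local form of the TQC Lemma

The next lemma follows from the face-by-face argument used for the kinematic formula in [14, Section 5]. Let $L_k$ be a uniformly random $k$-dimensional subspace, with $L_k=\mathbb R^n$ for $k\ge n$.

**Lemma III.1.** *For every $w\in\mathbb R^n$,*
$$\mathbb E_Q\,\Pi_{TQC}(w)=\sum_kv_k(C)\,\mathbb E\,\Pi_{TL_k}(w).$$

*Proof.* Both sides are continuous under polyhedral approximation, so we may assume that $C$ is polyhedral and $w\neq0$. Let $F$ be a face, with span $L_F$ and normal face $F^\diamond=C^\circ\cap L_F^\perp$. Put $L=QL_F$, and write $w=Tx+T^{-1}y$ with $x\in L$ and $y\in L^\perp$. Then $Tx=\Pi_{TL}(w)$.

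The point $\Pi_{TQC}(w)$ lies in the relative interior of $TQF$ exactly when $Q^Tx\in\operatorname{relint}F$ and $Q^Ty\in F^\diamond$. In that case it equals $Tx$.

Almost surely $x\ne0$ unless $L=\{0\}$, and $y\ne0$ unless $L=\mathbb R^n$. Given $L$, the vectors $Q^Tx$ and $Q^Ty$ have independent uniform directions in $L_F$ and $L_F^\perp$. The conditional probability of the event above is therefore $\mathbb P\{\Pi_C(g)\in\operatorname{relint}F\}$, whatever $L$ is. Summing over faces proves the claim. ∎

### B. Maps with small $W$

**Proposition III.2.** $\ \mathbb E\,\varphi_{TQC}(0)\le14W+4+2\tau(C)$.

*Proof.* Let $\mathcal I=\{i:b_i\ge1/2\}$ and $k_0=|\mathcal I|$. Termwise comparison with $b_i(1-b_i)$ gives
$$|\delta-k_0|\le2W,\qquad\sum_{i\in\mathcal I}s_i^{-2}+\sum_{i\notin\mathcal I}s_i^2\le4W. \tag{III.1}$$
Let $A$ be the matrix of Lemma II.1 for the cone $TQC$. Then
$$\varphi_{TQC}(0)\le\sum_{i\notin\mathcal I}A_{ii}+\sum_{i\in\mathcal I}(1-A_{ii})=\operatorname{tr}A-k_0+2\sum_{i\in\mathcal I}(1-A_{ii}).$$
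Lemma III.1 gives $\mathbb EA=\sum_kv_k(C)\,\mathbb E\Pi_{TL_k}$. Hence
$$\mathbb E\,\varphi_{TQC}(0)\le2W+2\sum_kv_k(C)R_k,\qquad R_k=\sum_{i\in\mathcal I}\mathbb E\operatorname{dist}^2(e_i,TL_k). \tag{III.2}$$

We claim that $R_\ell\le2W$ for $\ell=k_0+\lceil2W\rceil+1$. This is clear if $\ell\ge n$ or $k_0=0$. Otherwise we use the oversampling argument of [15]. Realize $L_\ell$ as the range of an $n\times\ell$ Gaussian matrix $G$, and let $G_1$ consist of its rows indexed by $\mathcal I$. For $i\in\mathcal I$, the vector $s_i^{-1}TGG_1^\dagger e_i$ lies in $TL_\ell$ and agrees with $e_i$ on $\mathcal I$. The other rows of $G$ are independent of $G_1$, and $\mathbb E(G_1G_1^T)^{-1}=I/(\ell-k_0-1)$. By (III.1),
$$R_\ell\le\frac1{\lceil2W\rceil}\sum_{i\in\mathcal I}s_i^{-2}\sum_{i\notin\mathcal I}s_i^2\le\frac{(2W)^2}{2W}=2W .$$

Taking the $L_k$ nested shows that $0\le R_k-R_{k+1}\le1$. Since $\ell\le\delta+4W+2$, we get $R_k\le6W+2+|k-\delta|$ for every $k$. Substituting in (III.2) finishes the proof. ∎

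## IV. Projecting onto a generic linear image

In this section we assume that $W\ge n^{9/10}$ and that $n$ exceeds a sufficiently large absolute constant. Put
$$\lambda=n/W,\qquad\rho=\delta/n,\qquad\beta=\sqrt{\rho(1-\rho)},$$
$$B=\operatorname{diag}(b_i),\qquad M=\rho I-B,\qquad N=(B(I-B))^{1/2}.$$
These matrices have norm at most $1$, and
$$\operatorname{tr}M=0,\qquad\|M\|_F^2=n\beta^2(1-\theta),\qquad\|N\|_F^2=W=n\beta^2\theta. \tag{IV.1}$$
We work with the centered projection
$$F(z)=\frac{\Pi_C(z)-\rho z}\beta=\frac{(1-\rho)\Pi_C(z)-\rho\,\Pi_{C^\circ}(z)}\beta .$$
It is $\beta^{-1}$-Lipschitz. By (II.1), a $v$-correlated pair satisfies
$$\mathbb E\langle F(g),g\rangle=0,\qquad\mathbb E\langle F(g),F(g')\rangle=n\psi(v). \tag{IV.2}$$
We will show that $\Pi_{TQC}(g)$ is close to $Bg+N\omega$, for a Gaussian vector $\omega$ independent of $g$.

### A. Approximate projections

As in [1], let $\sigma_C(A)=\min\{\|Ax\|:x\in C,\ \|x\|=1\}$ denote the restricted singular value. Put
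$$\sigma=\min\{\sigma_C(TQ),\ \sigma_{C^\circ}(T^{-1}Q)\}.$$

**Lemma IV.1.** *For any $Q\in O(n)$ and $g,z,\omega\in\mathbb R^n$, let*
$$\mathcal E=\|QF(z)-\omega\|+\|\beta Qz-M\omega-Ng\|. \tag{IV.3}$$
*Then*
$$\|\Pi_{TQC}(g)-Bg-N\omega\|^2\le2\mathcal E\big(\sigma^{-1}\|g\|+\|g\|+\|\omega\|\big)+\mathcal E^2 .$$

*Proof.* Let $X=\Pi_{TQC}(g)$ and $\tilde X=Bg+N\omega$. Consider the three pairs
$$\begin{aligned}
x&=T^{-1}X,& y&=T(g-X),\\
\tilde x&=T^{-1}\tilde X=Ng+(I-B)\omega,&\tilde y&=T(g-\tilde X)=Ng-B\omega,\\
\bar x&=Q(\beta z+(1-\rho)F(z)),&\bar y&=Q(\beta z-\rho F(z)).
\end{aligned}$$
We have $\bar x=\frac{1-\rho}\beta Q\Pi_C(z)$ and $\bar y=\frac\rho\beta Q\Pi_{C^\circ}(z)$. Also $(TQC)^\circ=T^{-1}QC^\circ$. Thus both $(x,y)$ and $(\bar x,\bar y)$ are orthogonal pairs in $QC\times QC^\circ$, and so $\langle x-\bar x,y-\bar y\rangle\ge0$.

By (IV.3), $\|\bar x-\tilde x\|\le\mathcal E$ and $\|\bar y-\tilde y\|\le\mathcal E$. Since $\langle x-\tilde x,y-\tilde y\rangle=-\|X-\tilde X\|^2$, it follows that
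$$\|X-\tilde X\|^2\le\mathcal E\big(\|x-\tilde x\|+\|y-\tilde y\|\big)+\mathcal E^2.$$
Finally, $\|x\|,\|y\|\le\|g\|/\sigma$ and $\|\tilde x\|,\|\tilde y\|\le\|g\|+\|\omega\|$. ∎

The next bound is the reason that no condition number appears in Theorem A.

**Lemma IV.2.** *With probability at least $1-c/n$, we have $\sigma\ge\lambda^{-3/2}/96$.*

*Proof.* Let $P$ be the coordinate projection on $\{i:b_i>1/(4\lambda)\}$, and let $k$ be its rank. Since $2b_i-b_i^2\le\min(1,2b_i)$,
$$k\ge\sum_i(2b_i-b_i^2)-\frac n{2\lambda}=\delta+\frac W2 .$$
Let $G$ be a $k\times n$ Gaussian matrix. Gordon's theorem, in the form [16, Proposition 3.3], gives $\sigma_C(G)\ge\sqrt{k-1}-\sqrt\delta-r$ with probability at least $1-e^{-r^2/2}$. Here $\sqrt{k-1}-\sqrt\delta\ge W/(8\sqrt n)$, and we take $r=W/(16\sqrt n)$. Also $\|G\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$.

The row spaces of $G$ and $PQ$ have the same law, so $\sigma_C(PQ)\ge1/(48\lambda)$ with probability at least $1-c/n$. Since $s_i^2\ge b_i$, we have $\|Tx\|\ge\|Px\|/(2\sqrt\lambda)$ for all $x$. This bounds $\sigma_C(TQ)$.

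The same argument with $C^\circ$, $T^{-1}$ and $1-b_i$ bounds $\sigma_{C^\circ}(T^{-1}Q)$, because $\sum_i(1-b_i)=\delta(C^\circ)$. ∎

### B. A Gaussian coupling

A Haar matrix sends a vector that is nearly orthogonal to all directions examined so far to a nearly fresh Gaussian vector. The following version of this principle is proved in the Appendix.

**Lemma IV.3.** *Let $r<n$ and $\Lambda\ge1$. Let $\zeta,h_1,\dots,h_r$ be independent standard Gaussian vectors, with $h_i\in\mathbb R^n$. Let $a_i\in\mathbb R^n$ be a $\Lambda$-Lipschitz function of $(\zeta,h_1,\dots,h_{i-1})$, with $\mathbb E\|a_i\|^2=n\ell_i^2$ and $0\le\ell_i\le1$. Let $\mathcal G_i$ be the $\sigma$-field generated by $(a_l,h_l)_{l\le i}$. Suppose that each $i\ge2$ satisfies one of the following:*

*(i) $\mathbb E[a_ia_i^T\mid\mathcal G_{i-1}]\preceq\Lambda^2I$;*

*(ii) $\mathbb E[a_ia_i^T\mid\mathcal G_{i-2}]\preceq\Lambda^2I$ and $\mathbb E\langle a_i,h_{i-1}\rangle=0$.*

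*Put $\varepsilon_i=(-1)^{i-1}$. On an extension of the probability space there is a Haar matrix $Q$, independent of $\zeta$, such that*
$$\mathbb E\|Q^{\varepsilon_i}a_i-\ell_ih_i\|\le c\Lambda\sqrt r\qquad(1\le i\le r).$$

We call $a_i$ a *query* and $h_i$ its *answer*. We use the lemma to make (IV.3) small for two correlated vectors at once.

**Proposition IV.4.** *For each $q\in[0,1]$ one can construct a Haar matrix $Q$ and random pairs $(g,g')$, $(\omega,\omega')$, $(z,z')$ with the following properties.*

1. *The pair $(g,g')$ is $q$-correlated and independent of $Q$.*
2. *The pair $(\omega,\omega')$ is independent of $(g,g')$. Its coordinate pairs $(\omega^{(i)},\omega'^{(i)})$ are i.i.d. centered Gaussian, with variances at most $1$ and covariance within $n^{-2}$ of $\psi(u(q))$.*
3. *The quantity (IV.3) and its primed analogue have expectation at most $c(\lambda\log n)^{3/2}$.*

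*Proof. Step 1: coefficients.* Let $J=\lceil3\theta^{-1}\log n\rceil+1$. Start with $\nu_0=0$ and $\alpha_0=\sqrt{\psi(0)}$. For $1\le j\le2J$, define nonnegative numbers by
$$\chi_j^2=\begin{cases}(1-\theta)\alpha_0^2+\theta q,&j=1,\\ \theta(1-q),&j=J+1,\\ (1-\theta)\alpha_{j-1}^2,&\text{otherwise},\end{cases}$$
$$\nu_j=\nu_{j-1}+\chi_j^2,\qquad\alpha_j^2=\psi(\nu_j)-\psi(\nu_{j-1}).$$
Inductively $\nu_j\le(1-\theta)\psi(\nu_{j-1})+\theta\le1$, so the recursion is well defined. Since $\psi$ is $1$-Lipschitz, $\alpha_j\le\chi_j\le1$. Therefore
$$\alpha_J^2,\ \alpha_{2J}^2\le(1-\theta)^{J-1}\le n^{-3}.$$
Summing the recursion gives
$$\nu_J=(1-\theta)\big(\psi(\nu_J)-\alpha_J^2\big)+\theta q,\qquad\nu_{2J}=(1-\theta)\big(\psi(\nu_{2J})-\alpha_J^2-\alpha_{2J}^2\big)+\theta .$$
The function $v-(1-\theta)\psi(v)$ has slope at least $\theta\ge1/n$. Comparing with (II.2) and with $\psi(1)=1$, we obtain
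$$|\nu_J-u(q)|\le n^{-2},\qquad1-\nu_{2J}\le2n^{-2}. \tag{IV.4}$$

*Step 2: vectors.* Take independent standard Gaussian vectors $g_0,g_1$, $\xi_1,\dots,\xi_{2J}$ and $\omega_0,\dots,\omega_{2J}$ in $\mathbb R^n$. Put
$$g=\sqrt q\,g_0+\sqrt{1-q}\,g_1,\qquad z_j=\sum_{l=1}^j\chi_l\xi_l,\qquad z=z_{2J},\qquad\omega=\sum_{j=0}^{2J}\alpha_j\omega_j .$$
Let $F_v(x)=\mathbb EF(x+\sqrt{1-v}\,\xi)$, with $\xi$ standard Gaussian. Then $F_{\nu_j}(z_j)$ is a martingale, and its second moment is $n\psi(\nu_j)$ by (IV.2). Its increments
$$\Delta_0=F_0(0),\qquad\Delta_j=F_{\nu_j}(z_j)-F_{\nu_{j-1}}(z_{j-1})$$
therefore satisfy $\mathbb E\|\Delta_j\|^2=n\alpha_j^2$. Define also
$$d_1=\alpha_0M\omega_0+\sqrt q\,Ng_0,\qquad d_{J+1}=\sqrt{1-q}\,Ng_1,\qquad d_j=\alpha_{j-1}M\omega_{j-1}\ \text{ otherwise}.$$
By (IV.1), $\mathbb E\|d_j\|^2=n\beta^2\chi_j^2$.

Define the primed objects by the same formulas, replacing $g_1$ and all $\xi_j,\omega_j$ with $j>J$ by independent copies. Corresponding coordinates of $\omega$ and $\omega'$ have covariance $\sum_{j\le J}\alpha_j^2=\psi(\nu_J)$. Property 2 follows from (IV.4).

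*Step 3: the matrix.* Apply Lemma IV.3 with $\zeta=(g_0,g_1,g_1')$ and $\Lambda=2/\beta$ to the following query–answer pairs, in this order:
$$(\Delta_0,\omega_0);\qquad(d_j,\xi_j),(\Delta_j,\omega_j)\ \text{ for }1\le j\le2J;\qquad(d_j',\xi_j'),(\Delta_j',\omega_j')\ \text{ for }J<j\le2J.$$
There are $r=6J+1<n$ pairs, because $\theta^{-1}=\beta^2\lambda\le n^{1/10}$. Every query is $\Lambda$-Lipschitz. We check (i) or (ii) for each kind of query.

- The queries $d_{J+1}$ and $d'_{J+1}$ are centered and independent of all earlier queries and answers. They satisfy (i).
- Every other $d_j$ is centered and independent of the relevant field $\mathcal G_{i-2}$, with covariance at most $2I$. Moreover, $\mathbb E\langle d_j,\omega_{j-1}\rangle=\alpha_{j-1}\operatorname{tr}M=0$. So (ii) holds.
- For $j\ge1$, given $\mathcal G_{i-2}$, the query $\Delta_j$ is a centered $\beta^{-1}$-Lipschitz function of $\xi_j$. The Gaussian Poincaré inequality gives the covariance bound in (ii). The vector $Z=z_j+\sqrt{1-\nu_j}\,\xi$, with $\xi$ independent, is standard Gaussian, and $\mathbb E[\xi_j\mid Z]=\chi_jZ$. Hence, by (IV.2),
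$$\mathbb E\langle\Delta_j,\xi_j\rangle=\mathbb E\langle F(Z),\xi_j\rangle=\chi_j\mathbb E\langle F(Z),Z\rangle=0.$$

The last two checks apply equally to the primed queries. We obtain a Haar matrix $Q$ with property 1, and
$$\mathbb E\|Q\Delta_j-\alpha_j\omega_j\|\le c\sqrt J/\beta,\qquad\mathbb E\|d_j-\beta\chi_jQ\xi_j\|\le c\sqrt J/\beta. \tag{IV.5}$$

*Step 4: summation.* We have
$$\sum_j\Delta_j=F_{\nu_{2J}}(z),\qquad\sum_jd_j=M\omega+Ng-\alpha_JM\omega_J-\alpha_{2J}M\omega_{2J}.$$
By (IV.4), $\|F_{\nu_{2J}}(z)-F(z)\|\le\beta^{-1}\sqrt{n(1-\nu_{2J})}\le\beta^{-1}$. The last two terms of the second sum each have expected norm at most $1$. Summing (IV.5) therefore gives $\mathbb E\mathcal E\le cJ^{3/2}/\beta$. Since $J\le c\beta^2\lambda\log n$, this is at most $c(\lambda\log n)^{3/2}$. The primed estimate is identical. ∎

### C. The overlap of two projections

**Proposition IV.5.** *For every $q\in[0,1]$,*
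$$\mathbb E\big|\varphi_{TQC}(q)-\varphi(u(q))\big|\le c\,\lambda^{3/2}n^{3/4}\log n .$$

*Proof.* Use the coupling of Proposition IV.4. Let $X=\Pi_{TQC}(g)$ and $\tilde X=Bg+N\omega$, and define $X',\tilde X'$ likewise. Put
$$Y=-\langle X,g'-X'\rangle,\qquad\tilde Y=-\langle\tilde X,g'-\tilde X'\rangle .$$
By property 1, $\mathbb E[Y\mid Q]=\varphi_{TQC}(q)$. It thus suffices to bound $\mathbb E|Y-\varphi(u(q))|$.

By property 2,
$$\tilde Y=-\langle Bg+N\omega,\,(I-B)g'-N\omega'\rangle$$
is a sum of $n$ independent terms of bounded variance. Its mean is within $1/n$ of $W(\psi(u(q))-q)$, which equals $\varphi(u(q))$ by (II.2). Thus $\mathbb E|\tilde Y-\varphi(u(q))|\le c\sqrt n$.

Let $H$ be the event that $\sigma\ge\lambda^{-3/2}/96$ and that $g,g',\omega,\omega'$ all have norm at most $2\sqrt n$. By Lemma IV.2, $\mathbb P(H^c)\le c/n$. Lemma IV.1 and property 3 give
$$\mathbb E\big[\|X-\tilde X\|\mathbf 1_H\big]\le c\lambda^{3/4}n^{1/4}(\mathbb E\mathcal E)^{1/2}+\mathbb E\mathcal E\le c\lambda^{3/2}n^{1/4}\log n,$$
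and the same holds with primes. On $H$,
$$|Y-\tilde Y|\le c\sqrt n\,\big(\|X-\tilde X\|+\|X'-\tilde X'\|\big).$$
Finally, $\mathbb EY^2$ and $\mathbb E\tilde Y^2$ are at most $cn^2$. By Cauchy–Schwarz, $H^c$ contributes at most $c\sqrt n$ to $\mathbb E|Y-\tilde Y|$. ∎

## V. Proofs of the main results

We first prove Theorem A. Its main assertion is the estimate (I.8),
$$\mathbb E\big|\varphi_{TQC}(q)-\varphi(u(q))\big|\le c\,n^{9/10}\log n .$$

*Proof of Theorem A.* Integrating (I.8) over $q$ and applying Lemmas II.1(b) and II.2 gives (I.7). For bounded $n$, (I.8) follows by enlarging $c$.

The cone $TQC$ is isometric to $(T^TT)^{1/2}QC$. By invariance of Haar measure and by scaling, we may therefore assume $T=\operatorname{diag}(s_i)$ and $t=1$.

Suppose first that $T$ is invertible. If $W\ge n^{9/10}$, then $\lambda^{3/2}n^{3/4}\le n^{9/10}$, and Proposition IV.5 applies. If $W<n^{9/10}$, we use $0\le\varphi(u(q))\le W$ and $0\le\varphi_{TQC}(q)\le\varphi_{TQC}(0)$, and Proposition III.2 gives (I.8).

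Now let $k=\operatorname{rank}T<n$, and let $T_\epsilon$ be obtained by replacing the zero diagonal entries by $\epsilon>0$. Since $k>\delta$, the quantities $t$, $W$, $\gamma$ and $u(q)$ for $T_\epsilon$ converge to those for $T$ as $\epsilon\to0$. Consider the event
$$H=\{\ker T\cap QC=\{0\}\}.$$
On $H$ we have $\sigma_C(TQ)>0$, so $TQC$ is closed. The minimizers of $\|T_\epsilon x-g\|$ over $x\in QC$ stay bounded, and their limit points minimize $\|Tx-g\|$. Hence $\Pi_{T_\epsilon QC}(g)\to\Pi_{TQC}(g)$, and the profiles converge by dominated convergence. By Fatou's lemma and the invertible case, $H$ contributes at most $cn^{9/10}\log n$ to (I.8).

Almost surely, a uniformly random subspace either meets $C$ only at the origin or meets its relative interior (see [17, Section 6.5] and [6, Section 5]). So on $H^c$ the cone $TQC$ almost surely contains $0$ in its relative interior. It is then a subspace, and its profile vanishes. Moreover,
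$$\varphi(u(q))\le W\le k-\delta,\qquad\mathbb P(H^c)\le\mathbb P\{V_C\ge k\}\le\frac{\tau(C)}{k-\delta}, \tag{V.1}$$
where the probability bound uses (I.2). Thus $H^c$ contributes at most $\tau(C)\le\sqrt n$. ∎

*Proof of Theorem B.* We use the central limit theorem of [4, Theorem 1.1]: for closed convex cones $K$ with $\delta(K)\to\infty$ and $\liminf\tau^2(K)/\delta(K)>0$, the variable $(V_K-\delta(K))/\tau(K)$ converges in distribution to $\mathcal N(0,1)$.

Consequently, for each fixed $s\in\mathbb R$,
$$\sup_K\Big|\mathbb Ee^{is(V_K-\delta(K))/\sqrt n}-e^{-s^2\tau^2(K)/(2n)}\Big|\longrightarrow0, \tag{V.2}$$
where $K$ ranges over closed convex cones of dimension at most $n$. To see this, take any sequence of such cones and pass to a subsequence along which $\tau^2(K)/n$ converges. If the limit is zero, use Chebyshev's inequality. If it is positive, the central limit theorem applies, because $\tau^2(K)/2\le\delta(K)\le n$.

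Let $K=TQC$ and $Z=(\delta(K)-\delta(C))/\sqrt n$. The rank assumption gives $\mathbb P\{V_C>\operatorname{rank}T\}\to0$. We apply, in order, (V.2) for $C$, the identity (I.3), (V.2) conditionally on $Q$, and Theorem A:
$$\begin{aligned}
e^{-s^2a/2}&=\mathbb Ee^{is(V_C-\delta(C))/\sqrt n}+o(1)\\
&=\mathbb Ee^{is(V_K-\delta(C))/\sqrt n}+o(1)\\
&=\mathbb E\big[e^{isZ}e^{-s^2\tau^2(K)/(2n)}\big]+o(1)\\
&=e^{-s^2a'/2}\,\mathbb Ee^{isZ}+o(1).
\end{aligned}$$
The first claim follows from Lévy's continuity theorem.

For the second claim, $\ker T\cap QC=\{0\}$ with probability tending to one, by injectivity or by (V.1). On this event, $\ker(\Omega TQ)\cap C=\{0\}$ is equivalent to $\ker\Omega\cap K=\{0\}$. By the subsequence argument above, the central limit theorem holds in Kolmogorov distance uniformly over cones of dimension at most $n$ with $\tau^2\ge a'n/2$. Since $\tau^2(K)/n\to a'$ in probability, (I.2) applied to $K$ completes the proof. ∎

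## VI. Applications

### A. Composite regularizers and correlated measurements

Let $C$ be the closure of the descent cone of a convex function $f_0$ at $y_0$. Taking the closure does not affect the probabilities below, by the fact about relative interiors used in Section V.

Suppose that $f_0$ is minimized with the measurement matrix $\Omega TQ$. Its rows have covariance $Q^TT^TTQ$, with prescribed eigenvalues and a random eigenbasis. Theorem B gives the success probability conditionally on this covariance. With $T=D^{-1}$, the same statement describes (I.1) for the composite regularizer $f(x)=f_0(Q^TDx)$ at $x_0=D^{-1}Qy_0$.

An experiment that redraws $Q$ in every trial therefore observes a transition of width $\tau(C)$ at $\delta(C)$. An experiment that keeps $Q$ fixed observes the smaller width $\tau_\gamma(C)$, at a location displaced by a Gaussian variable of variance $\tau^2(C)-\tau_\gamma^2(C)$, to leading order.

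### B. The $\ell_1$-norm

For sparse recovery the profile is explicit. Let $y_0$ have $\epsilon n$ nonzero entries, with $\epsilon\in(0,1)$ fixed. Let $\mu>0$ minimize
$$\Psi(\mu)=\epsilon(1+\mu^2)+(1-\epsilon)\,\mathbb E(|Z|-\mu)_+^2,\qquad Z\sim\mathcal N(0,1),$$
and let $[x]_\mu$ be the point of $[-\mu,\mu]$ nearest to $x$.

**Proposition VI.1.** *Let $C$ be the descent cone of $\|\cdot\|_1$ at $y_0$, and let $(Z,Z')$ be a scalar $q$-correlated pair. Uniformly in $q$,*
$$\frac{\varphi_C(q)}n=\epsilon\mu^2-(1-\epsilon)\,\mathbb E\big[(Z-[Z]_\mu)\,[Z']_\mu\big]+O_\epsilon(n^{-1/2}).$$

*Proof.* Let $y(g)$ have entries $\mu\operatorname{sign}((y_0)_i)$ on the support of $y_0$, and $[g_i]_\mu$ elsewhere. Then $y(g)\in C^\circ$ and $\mathbb E\|g-y(g)\|^2=n\Psi(\mu)$. By [2, Proposition 4.5], $\delta(C)\ge n\Psi(\mu)-2/\sqrt\epsilon$. The projection inequality gives
$$\mathbb E\|y(g)-\Pi_{C^\circ}(g)\|^2\le\mathbb E\|g-y(g)\|^2-\mathbb E\|g-\Pi_{C^\circ}(g)\|^2\le2/\sqrt\epsilon .$$
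Hence $\varphi_C(q)=-\mathbb E\langle g-y(g),y(g')\rangle+O_\epsilon(\sqrt n)$. Evaluating this coordinate by coordinate gives the formula. ∎

In particular, $\varphi_C(0)\sim\epsilon\mu^2n$, so $\tau^2(C)$ is of order $n$ by Lemma II.1. Both limits in Theorem B are then given by scalar Gaussian integrals.

**Example VI.2.** Let $D$ be the $n\times n$ finite difference matrix of [1], whose condition number is of order $n$. The eigenvalues of $D^TD$ are asymptotically distributed as $4\sin^2\vartheta$, with $\vartheta$ uniform on $(0,\pi/2)$. Hence
$$\frac1n\operatorname{tr}(I+xD^TD)^{-1}\longrightarrow(1+4x)^{-1/2}\qquad(x>0).$$
Take $T=D^{-1}$ and suppose $\delta(C)/n\to\rho\in(0,1)$. In the limit $\rho=(1+4/t)^{-1/2}$, and so
$$\frac Wn\to\frac{\rho(1-\rho^2)}2,\qquad n\gamma\to\frac1{2\rho(1+\rho)} .$$
Together with Proposition VI.1 and (I.6), this determines the width of the transition for the regularizer $\|Q^TDx\|_1$ and the law of its location. The width and the standard deviation of the location are both of order $\sqrt n$, although the condition number diverges.

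## Appendix: The coupling lemma - proof

*Proof of Lemma IV.3. Construction.* We build subspaces $U_i^{+}$ and $U_i^{-}$ of dimension $i$, starting from $\{0\}$. At step $i$, let $P$ and $P'$ be the orthogonal projections on $U_{i-1}^{\varepsilon_i}$ and $U_{i-1}^{-\varepsilon_i}$. Let $\hat a_i$ and $\hat h_i$ be the unit vectors in the directions of $a_i-Pa_i$ and $h_i-P'h_i$. If $a_i=Pa_i$, define $\hat a_i$ using instead the first standard basis vector outside $U_{i-1}^{\varepsilon_i}$. Set
$$U_i^{\varepsilon_i}=U_{i-1}^{\varepsilon_i}+\mathbb R\hat a_i,\qquad U_i^{-\varepsilon_i}=U_{i-1}^{-\varepsilon_i}+\mathbb R\hat h_i .$$
These subspaces are $\mathcal G_i$-measurable. After step $r$, choose $Q$ uniformly among the orthogonal matrices satisfying $Q^{\varepsilon_i}\hat a_i=\hat h_i$ for all $i$.

*Distribution of $Q$.* We claim that, given $(\zeta,h_1,\dots,h_i)$, the matrix $Q$ is uniform subject to the first $i$ constraints. This holds for $i=r$ by construction.

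A matrix that is uniform subject to the first $i-1$ constraints can be sampled in two stages. First choose $Q^{\varepsilon_i}\hat a_i$ uniformly on the unit sphere of $(U_{i-1}^{-\varepsilon_i})^\perp$, and then choose the rest uniformly. Given $(\zeta,h_1,\dots,h_{i-1})$, the vector $\hat h_i$ has exactly this uniform law. The claim follows by downward induction. For $i=0$ it says that $Q$ is Haar distributed and independent of $\zeta$.

*The error.* We have $Q^{\varepsilon_i}a_i=Q^{\varepsilon_i}Pa_i+\|a_i-Pa_i\|\hat h_i$ and $h_i=P'h_i+\|h_i-P'h_i\|\hat h_i$. Therefore
$$\|Q^{\varepsilon_i}a_i-\ell_ih_i\|\le2\|Pa_i\|+2\|P'h_i\|+\big|\|a_i\|-\ell_i\sqrt n\big|+\big|\|h_i\|-\sqrt n\big| .$$
By independence, $\mathbb E\|P'h_i\|\le\sqrt r$. Any nonnegative random variable $R$ satisfies $\mathbb E(R-\sqrt{\mathbb ER^2})^2\le2\operatorname{Var}R$. By the Poincaré inequality, the last two terms thus have $L^2$ norms at most $\sqrt2\Lambda$ and $\sqrt2$.

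It remains to bound $\mathbb E\|Pa_i\|$. It vanishes for $i=1$, and under (i) it is at most $\Lambda\sqrt r$.

Under (ii), let $P_0$ be the projection on the $\mathcal G_{i-2}$-measurable space $U_{i-2}^{\varepsilon_i}$. Because the signs alternate,
$$\|Pa_i\|\le\|P_0a_i\|+|\langle a_i,\hat h_{i-1}\rangle|,\qquad\mathbb E\|P_0a_i\|\le\Lambda\sqrt r .$$
Moreover,
$$\|\sqrt n\,\hat h_{i-1}-h_{i-1}\|\le2\|P_0h_{i-1}\|+\big|\|h_{i-1}\|-\sqrt n\big|,$$
and the right side has $L^2$ norm at most $2\sqrt r+\sqrt2$. By Cauchy–Schwarz,
$$\mathbb E|\langle a_i,\hat h_{i-1}\rangle|\le n^{-1/2}\,\mathbb E|\langle a_i,h_{i-1}\rangle|+2\sqrt r+\sqrt2 .$$
The variable $\langle a_i,h_{i-1}\rangle$ is centered by (ii). Its gradient has norm at most $\Lambda\|h_{i-1}\|+\|a_i\|$, so the Poincaré inequality bounds its variance by $4\Lambda^2n$. Hence $\mathbb E\|Pa_i\|\le c\Lambda\sqrt r$. ∎
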